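# Dyson Brownian bridges at arbitrary β: an explicit Langevin equation and the flat-to-flat geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles performing Dyson Brownian motion with index $\beta>0$, conditioned to travel from $a$ at time $0$ to $b$ at time $t_f$. For $\beta=2$ and equally spaced $b$, Grela, Majumdar and Schehr found an explicit Langevin equation for this bridge and, assuming self-averaging, its large $N$ density. We extend both results to general $\beta$, with proofs and error bounds. Suppose that the endpoints are bounded, the gaps of $b$ are of order $1/N$, and $\beta N\ge2$. Then the determinantal force of the case $\beta=2$, combined with noise of index $\beta$, generates every trajectory up to $O((1+\beta^{-1})N^{-1}\log^2N)$, uniformly in time and with high probability. For flat $b$ and times away from $0$ and $t_f$, Burgers' equation gives the number of particles below any level up to $O((1+\beta^{-1})\log^3N)$. In the flat-to-flat geometry the extreme particles have Tracy–Widom fluctuations for every fixed $\beta>0$. If $\beta$ depends on $N$, the flat-to-flat density converges to the Burgers solution exactly when $\beta N\to\infty$, and the extreme particles converge to its edges exactly when $\beta N/\log N\to\infty$.

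## I. Introduction

A Brownian particle that must reach $b$ at time $t_f$ can be simulated without rejection, by adding the force $(b-x)/(t_f-t)$ to its Langevin equation [1]. For an interacting system the corresponding force is a logarithmic derivative of the many-body propagator, which is rarely available.

The system studied here is Dyson Brownian motion,

$$
d\lambda_i=E_i(\lambda)\,dt+\sqrt{2\varepsilon}\,dB_i,\qquad E_i(\lambda)=\frac1N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j},\qquad \varepsilon=\frac1{\beta N},\tag{1}
$$

with $\lambda_1\le\dots\le\lambda_N$. Conditioning on $\lambda(0)=a$ and $\lambda(t_f)=b$ gives the Dyson Brownian bridge (DBB).

For $\beta=2$ the DBB is a system of non-intersecting Brownian bridges, and its propagator is a determinant. Grela, Majumdar and Schehr [2] used this to write an explicit Langevin equation for the flat final configuration $b_i=(i-1)/N$. Under a self-averaging assumption they deduced a Burgers' equation, and from it the density and the edges of the flat-to-flat bridge. They noted that the force is very hard to compute for other $\beta$.

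In this paper we show that, to a high precision, it need not be computed. We prove three results, for bounded endpoints.

1. If the gaps of $b$ are of order $1/N$ and $\beta N\ge2$, one may keep the force of $\beta=2$ and change only the noise. For fixed $\beta$, the error on each trajectory is $O(\log^2N)$ interparticle distances, up to the final time (Theorem 1).
2. If moreover $b$ is flat, the Burgers solution counts the particles with a similar precision, at times away from $0$ and $t_f$ (Theorem 2).
3. In the flat-to-flat geometry, the edges found in [2] carry Tracy–Widom fluctuations of index $\beta$ for every fixed $\beta>0$. We also determine exactly for which sequences $\beta_N$ the density and the edges of [2] remain valid (Theorem 3).

The macroscopic theory for general endpoints is due to Matytsin [3]. It was made rigorous for $\beta=1,2$ by Guionnet and Zeitouni [4]. Leading-order asymptotics for $\beta\ge1$ are in [5], and a numerical scheme is in [6]. On finer scales, Huang [7] proved rigidity and edge universality for $\beta=2$, under regularity assumptions that exclude a flat final density. Aggarwal and Huang [8] proved nearly optimal concentration for $\beta=2$ and smooth boundary data. Those two papers use the Gibbs property and the monotonicity of non-intersecting paths. For the unconditioned dynamics, rigidity and edge universality are treated in [9–11]. To our knowledge, no results at this precision were available for the bridges considered here when $\beta\ne2$.

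Section II establishes the Langevin equation, and Section III the Burgers' equation with its error bound. Section IV treats the flat-to-flat geometry. Section V makes a link with other models, and Section VI concludes. An estimate on determinants is proved in the Appendix.

## II. An effective Langevin equation for arbitrary β

### A. The equation and its accuracy

Fix $R\ge2$. In Sections II and III we assume $N\ge3$, $\beta N\ge2$ and

$$
R^{-1}\le t_f\le R,\qquad |a_i|,|b_i|\le R,\qquad \frac1{RN}\le b_{i+1}-b_i\le\frac RN.\tag{2}
$$

The $a_i$ may coincide. We write

$$
\delta=\varepsilon+\frac1N=\frac{1+\beta^{-1}}N\le1,\qquad L=\log N .
$$

Constants $C,c>0$ depend only on $R$ and on an arbitrary exponent $D\ge1$. In particular they do not depend on $\beta$. The norms $|\cdot|$ and $\|\cdot\|$ are the Euclidean and the maximum norm.

Let

$$
\mathcal D(x)=\det\big(e^{Nx_ib_j}\big)_{i,j\le N},\qquad V_i(x)=\frac1N\,\partial_i\log\mathcal D(x),
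$$

and consider

$$
d\tilde\lambda_i=\frac{V_i\big(\tilde\lambda/(t_f-t)\big)-\tilde\lambda_i}{t_f-t}\,dt+\sqrt{\frac2{\beta N}}\,dB_i,\qquad\tilde\lambda(0)=a.\tag{3}
$$

For $b_i=(i-1)/N$ the determinant is of Vandermonde type, and

$$
V_i(x)=\frac1N\sum_{j\ne i}h(x_i-x_j),\qquad h(v)=\frac1{1-e^{-v}}.\tag{4}
$$

Equation (3) is then the equation of [2], with a different noise amplitude.

**Theorem 1.** *Under these assumptions, the DBB $\lambda$ of index $\beta$ and the solution $\tilde\lambda$ of (3), driven by the same noise, satisfy*

$$
\mathbb P\Big(\sup_{t<t_f}\|\lambda(t)-\tilde\lambda(t)\|>C\delta\log^2N\Big)\le CN^{-D},\tag{5}
$$

$$
\mathbb E\sup_{t<t_f}\|\lambda(t)-\tilde\lambda(t)\|\le C\delta^{1/8}.\tag{6}
$$

The second bound has no logarithm, so it is useful whenever $\beta N\to\infty$. For the proof, we show that the exact force and the force in (3) are close near the final time. A maximum principle then carries this information back to all earlier times.

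### B. The exact force and a comparison principle

We use the following known facts. For every $\beta>0$, equation (1) has a unique strong ordered solution [12]. The integrals $\int dt/|\lambda_i-\lambda_j|$ are finite, so collision times have measure zero. A bounded Lipschitz force may be added, by Girsanov's theorem and pathwise uniqueness.

The transition density is $p_t(x,y)\Delta(y)^\beta$, where $\Delta$ is the Vandermonde determinant and [13]

$$
p_t(x,y)=c_t\exp\frac1{2\varepsilon}\Big[-\frac{|x|^2+|y|^2}{2t}+F(x/t,y)\Big],\qquad F(x,y)=2\varepsilon\log J_\beta\Big(x,\frac y{2\varepsilon}\Big).\tag{7}
$$

The multivariate Bessel function $J_\beta$ is invariant under permutations of either argument, and $J_\beta(cx,y)=J_\beta(x,cy)=J_\beta(cy,x)$. It equals $\int e^{x\cdot\xi}\mu_y(d\xi)$ for a probability measure $\mu_y$ on the convex hull of the permutations of $y$ [14]. For $F=F(\cdot,b)$, its eigenvalue equation reads

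$$
\varepsilon\nabla^2F+E\cdot\nabla F+\tfrac12|\nabla F|^2=\tfrac12|b|^2.\tag{8}
$$

Thus $F$ is smooth, symmetric and convex. Its gradient $u=\nabla F$ is Lipschitz, and for ordered $x$

$$
b_1\le u_1\le\dots\le u_N\le b_N,\qquad|u|\le|b|,\qquad\sum_iu_i=\sum_ib_i.\tag{9}
$$

Let $F^0$ and $u^0$ be these functions for $\beta=2$. The Harish-Chandra–Itzykson–Zuber formula gives $e^{NF^0}\propto\mathcal D/\Delta$, so $V=E+u^0$.

As in [2], we remove the explicit time dependence. Set

$$
s=\frac1{t_f-t}-\frac1{t_f},\qquad X(s)=\frac{\lambda(t)}{t_f-t},\qquad\tilde X(s)=\frac{\tilde\lambda(t)}{t_f-t}.
$$

The bridge has the additional force $2\varepsilon\nabla\log p_{t_f-t}(\lambda,b)$. Writing $B$ also for the time-changed Brownian motion, we obtain

$$
dX=(E+u)(X)\,ds+\sqrt{2\varepsilon}\,dB,\qquad d\tilde X=V(\tilde X)\,ds+\sqrt{2\varepsilon}\,dB,\tag{10}
$$

with $X(0)=\tilde X(0)=a/t_f$. The two forces differ by $e=u-u^0$.

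**Lemma 1.** *For $i\ne j$ we have $\partial_jV_i\ge0$ and*

$$
|\partial_i\partial_jF^0|+|\partial_i^2\partial_jF^0|\le\frac CN\min\big(1,|x_i-x_j|^{-2}\big).
$$

For flat $b$ this follows directly from (4). The general case is proved in the Appendix.

Define

$$
Q(x)=\max_i\frac1N\sum_j\min(1,|x_i-x_j|^{-1})\le1 .
$$

Lemma 1 implies, for ordered $x$,

$$
\|\nabla\nabla^2F^0\|\le CQ(x),\qquad\|u^0-b\|\le CQ(x),\qquad x\cdot(b-u^0)\le CN.\tag{11}
$$

Indeed, the rows of the Hessian of $F^0$ sum to zero by (9). Hence $\partial_i\nabla^2F^0=\sum_{j\ne i}(\partial_i\partial_j^2-\partial_i^2\partial_j)F^0$, which gives the first bound. For strictly ordered $x$, the determinant shows that $u^0(\tau x)\to b$ as $\tau\to\infty$. Therefore

$$
b_i-u_i^0(x)=\int_1^\infty\sum_{j\ne i}(x_j-x_i)\,\partial_i\partial_jF^0(\tau x)\,d\tau .
$$

This gives the second bound and, after symmetrising in $i,j$, the third.

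The Jacobians of $E$ and $V$ are symmetric, nonnegative off the diagonal, and have zero row sums. This yields a standard comparison principle.

**Lemma 2.** *Let $A$ be $E$ or $V$. Let $x(s),y(s)$ be continuous ordered processes, strictly ordered for almost every $s$. Suppose that $z=x-y$ satisfies*

$$
dz=(A(x)-A(y)+\gamma(s))\,ds+\sigma\,dB .
$$

*(a) If $\sigma=0$, then $\max_iz_i(s)\le\max_iz_i(0)+\int_0^s\max_i\gamma_i$.*

*(b) If $\sigma^2=2\varepsilon$, $z(0)=0$ and $\gamma_i\le g$ for a constant $g$, then for $w>0$*

$$
\mathbb P\big(\max_iz_i(s)>gs+w\big)\le Ne^{-w^2/4\varepsilon s}.
$$

*Proof.* Integrating the Jacobian along a segment gives $A_i(x)-A_i(y)=\sum_jk_{ij}(z_j-z_i)$, with $k_{ij}=k_{ji}\ge0$. Hence $\sum_i\phi(z_i)(A_i(x)-A_i(y))\le0$ for every increasing $\phi$. By Itô's formula, for $q>0$,

$$
\exp\Big(-q\int_0^s\max_i\gamma_i-\tfrac12q^2\sigma^2s\Big)\sum_ie^{qz_i(s)}
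$$

is a supermartingale, and it is nonincreasing if $\sigma=0$. Let $q\to\infty$ for (a), and take $q=w/2\varepsilon s$ for (b). ∎

We also have $(x-y)\cdot E(x)\le N/2$ for ordered $x,y$. Itô's formula and the inequalities of Doob and Gronwall then give

$$
\mathbb E\sup_{r'\le r}|Z(r')-Z(0)|^4\le CN^2r^2\qquad(r\le1)\tag{12}
$$

for any solution $Z$ of (1) with an additional force of maximum norm at most $R^2$.

### C. The force near the final time

Put $Y(r)=rX(1/r)$. By the symmetry of $p_t$, the time-reversed DBB is the DBB from $b$ to $a$. Applying (10) to it and rescaling, we see that $Y$ solves (1), starts from $b$, and has the additional force $\nabla_yF(y,a/t_f)$. This force has maximum norm at most $R^2$. By (7), the density of $Y(r)$ is

$$
P_r(y)\propto\Delta(y)^\beta\exp\frac1{2\varepsilon}\Big[-\frac{|y|^2}{2r}+F(y/r,b)+F(y,a/t_f)\Big].\tag{13}
$$

The next lemma extracts the unknown force from this density, using only the convexity of $F$. The change of variables in its proof is a finite version of the one behind the loop equations [15].

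**Lemma 3.** *Let $0<r\le1$ and $\eta=K\max(r,\delta)L$, where $K=K(R,D)$ is large. With probability at least $1-C(r/N)^D$, the point $x=X(1/r)$ satisfies*

$$
Q(x)\le C\eta,\qquad\|u(x)-b\|\le C\eta .
$$

*Proof.* Since $\delta\ge1/N$, we have $\varepsilon r\log(N/r)\le C\eta^2/K^2$. By (2), $\|E(b)\|\le CL$. We compare $Y$ with the constant process $b$, in both directions, using Lemma 2(b). With the required probability,

$$
\|Y(r)-b\|\le\eta.\tag{14}
$$

For each $j$, at most $CN\eta$ indices $l$ satisfy $|b_l-b_j|\le4\eta$. On the event (14), all other indices satisfy $|Y_j-Y_l|\ge|j-l|/2RN$. It follows that $Q(x)\le C(\eta+rL)\le C\eta$, and that

$$
\sum_l\min\big(1,\eta/|Y_j-Y_l|\big)\le CN\eta L.\tag{15}
$$

Fix $i$. We bound $u_i-b_i$ from above; the lower bound is symmetric. If $b_i+3\eta>b_N$, then (9) suffices. Otherwise, let $\chi$ be the tent function of height $1$ supported on $[b_i+\eta,b_i+5\eta]$.

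The map $T(v)=v+\eta\chi(v)$ is an increasing bijection with $|T'-1|\le\frac12$. Apply it to every coordinate. The random variable

$$
W=\frac{P_r(TY)}{P_r(Y)}\prod_jT'(Y_j)
$$

has mean $1$. So $\log W\le(D+1)\log(N/r)$, except with probability $(r/N)^{D+1}$.

Write $\chi_j=\chi(Y_j)$. Convexity of $F$ in (13), together with $\log(1+v)\ge-2|v|$ for $|v|\le\frac12$, gives

$$
2\varepsilon\log W\ge\frac\eta r\sum_j\chi_j\Big(u_j-Y_j-\frac\eta2\Big)-R^2\eta\sum_j\chi_j-\frac4N\sum_{j<l}\frac{\eta|\chi_j-\chi_l|}{|Y_j-Y_l|}-2\varepsilon\,\#\{j:\chi_j>0\}.
$$

On the event (14), $\chi_j>0$ implies $j>i$, hence $u_j\ge u_i$. It also implies $Y_j\le b_i+5\eta$. There are at most $CN\eta$ such indices, and the upper bound on the gaps of $b$ gives $\sum_j\chi_j\ge cN\eta$.

Using (15), we conclude that either $u_i-b_i\le6\eta$, or

$$
\frac{cN\eta^2}r\,(u_i-b_i-6\eta)\le CN\eta^2L+C\varepsilon N\eta+C\varepsilon\log\frac Nr .
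$$

In the second case $u_i-b_i\le6\eta+C(rL+\varepsilon r/\eta+1/N)\le C\eta$. A union bound over $i$ ends the proof. ∎

### D. Propagation to earlier times

Subtract equation (8) for $F^0$, in which $\varepsilon$ is replaced by $1/2N$, from equation (8) for $F$. Differentiating the result in $x_i$ gives

$$
\big[\varepsilon\nabla^2+(E+u)\cdot\nabla\big]e_i=\sum_{j\ne i}\partial_jV_i\,(e_i-e_j)-\Big(\varepsilon-\frac1{2N}\Big)\partial_i\nabla^2F^0.\tag{16}
$$

The operator on the left is the generator of $X$. The coefficients $\partial_jV_i$ belong to the case $\beta=2$, so they are nonnegative whatever the value of $\beta$. This structure resembles the Helffer–Sjöstrand representation used for log-gases in [16].

Apply Itô's formula to $\Gamma(e(X))$, where $\Gamma(v)=q^{-1}\log\sum_i2\cosh qv_i$. This function is convex and symmetric, and $\sum_i|\partial_i\Gamma|\le1$. The second-order term is nonnegative. The sum in (16) contributes

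$$
\sum_{i<j}\partial_jV_i\,(\partial_i\Gamma-\partial_j\Gamma)(e_i-e_j)\ge0,
$$

and the stochastic integral has a bounded integrand. Letting $q\to\infty$ and using (11), we obtain, for $s\le S$,

$$
\|e(X(s))\|\le\mathbb E\Big[\|e(X(S))\|+C\delta\int_0^SQ(X(s'))\,ds'\;\Big|\;\mathcal F_s\Big].\tag{17}
$$

Lemma 2(a) gives $\|X(s)-\tilde X(s)\|\le\int_0^s\|e(X)\|$. Since $t_f-t=(s+1/t_f)^{-1}$, it follows that for every $w\ge0$

$$
\sup_{t<t_f}\|\lambda(t)-\tilde\lambda(t)\|\le w+\int_0^\infty\frac{(\|e(X(s))\|-w)_+}{s+1/t_f}\,ds.\tag{18}
$$

*Proof of (5).* Take $S=1/\delta\le N$ and $w=C_1\delta L^2$, with $C_1$ large. Lemma 3 and (11) show that, except with probability $C(Ns)^{-D}$,

$$
\|e(X(s))\|\le C\delta L\quad(s\ge S),\qquad Q(X(s))\le CL/s\quad(1\le s\le S).
$$

Both quantities are always bounded by $C$. So $\mathbb E(\|e(X(s))\|-w)_+\le C(Ns)^{-D}$ for $s\ge S$.

Likewise, the expression in brackets in (17) exceeds $w$ by an amount whose mean is at most $CN^{-D}$. By Jensen's inequality, $\mathbb E(\|e(X(s))\|-w)_+\le CN^{-D}$ for $s\le S$.

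The integral in (18) therefore has mean at most $CLN^{-D}$. Markov's inequality at level $1/N$ proves (5), since $D$ is arbitrary. ∎

*Proof of (6).* Let $r\le1$ and $Y=Y(r)$, and evaluate $u,u^0$ at $Y/r$. By (12), $\mathbb E|Y-b|^2\le CNr$. Differentiating $\int\tau^NP_r(\tau y)\,dy=1$ at $\tau=1$ gives

$$
\mathbb E\,Y\cdot(Y-u)=r\big[2\varepsilon N+N-1+\mathbb E\,Y\cdot\nabla F(Y,a/t_f)\big]\le CNr .
$$

Hence $\mathbb E\,b\cdot(b-u)\le CN\sqrt r$. The same bound holds for $u^0$, by the last inequality in (11). By (9), $|u-b|^2\le2b\cdot(b-u)$.

If $u_i-b_i=d>0$, then (2) and (9) provide at least $cNd$ indices $j\ge i$ with $u_j-b_j\ge d/2$. Negative deviations are treated in the same way. So $\|u-b\|^3\le C|u-b|^2/N$, and likewise for $u^0$. We obtain

$$
\mathbb E\|e(X(s))\|\le Cs^{-1/6}\qquad(s\ge1).
$$

Now (17), with $S=\delta^{-6/7}$ and $Q\le1$, gives $\mathbb E\|e(X(s))\|\le C\delta^{1/7}$ for $s\le S$. By (18) with $w=0$, the left side of (6) is at most $C\delta^{1/7}(1+\log\delta^{-1})\le C\delta^{1/8}$. ∎

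## III. Particle density via Burgers' equation

From now on $b_i=(i-1)/N$.

### A. Derivation of the equation

Define the Green's function $G_N(z,s)=N^{-1}\sum_ih_i$, where $h_i=h(z-\tilde X_i(s))$. Primes denote derivatives in $z$. One checks that $h'=h-h^2$ and

$$
h_i'\,h(\tilde X_i-\tilde X_j)+h_j'\,h(\tilde X_j-\tilde X_i)=(h_ih_j)' .
$$

Itô's formula then gives the exact equation

$$
dG_N=\Big[-G_NG_N'+\frac{G_N'}{2N}+\Big(\varepsilon-\frac1{2N}\Big)G_N''\Big]ds-\frac{\sqrt{2\varepsilon}}N\sum_ih_i'\,dB_i.\tag{19}
$$

Its formal limit is, up to normalisation, the Burgers' equation of [2]:

$$
\partial_sG+G\,\partial_zG=0,\qquad G(z,s)=\int h(z-y)\,\nu_s(dy).\tag{20}
$$

For compactly supported $\nu_0$, equation (20) has exactly one solution whose supports are locally bounded in $s$. To see this, expand in powers of $e^{-z}$. The moments $m_k=\int e^{ky}d\nu_s$ obey the triangular system

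$$
\dot m_k=\frac k2\sum_{l=0}^km_lm_{k-l},\tag{21}
$$

which gives uniqueness.

For existence, let $X^\circ$ solve the noiseless equation $\dot X^\circ=V(X^\circ)$, from bounded strictly ordered data approximating $\nu_0$. By Lemma 2(a), it stays within $C+s$ of the noiseless solution of (1) started at the origin. That solution consists of scaled Hermite zeros in $[-2\sqrt s,2\sqrt s]$. By (19), the moments of $X^\circ$ obey (21) with the extra term $-k(k+1)m_k/2N$. So the empirical measure of $X^\circ$ converges to a solution of (20).

This construction and Lemma 2(a) also show that the uniform distance between the quantile functions of two solutions does not increase with $s$.

Given a measure $\rho_0$, let $\nu_0$ be its image under $x\mapsto x/t_f$. We define $\rho_t$ as the image of $\nu_s$ under $y\mapsto(t_f-t)y$.

### B. Accuracy of the Burgers solution

**Theorem 2.** *Assume the hypotheses of Theorem 1, with $b$ flat. Let the quantile function of $\rho_0$ be uniformly within $R/N$ of that of $N^{-1}\sum_i\delta_{a_i}$. With probability at least $1-CN^{-D}$, for all $x\in\mathbb R$ and all $t$ with $R^{-1}\le t/t_f\le1-R^{-1}$,*

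$$
\big|\#\{i:\lambda_i(t)\le x\}-N\rho_t((-\infty,x])\big|\le C(1+\beta^{-1})\log^3N.\tag{22}
$$

*The same holds for $\tilde\lambda$.*

*Proof.* We adapt the method of characteristics of Huang and Landon [9]. For $z=v+iy$ with $0<y<\pi$, we have $\operatorname{Im}h<0$ and

$$
|h'|=\frac{|\operatorname{Im}h|}{\sin y}=\frac1{2(\cosh v-\cos y)}.
$$

Consequently

$$
|h'|\le\frac C{y^2},\qquad|h'|\le\frac{|\operatorname{Im}h|}y+C,\qquad|h''|\le\frac{C|h'|}y.\tag{23}
$$

Fix such a $z$ and a time $s_1\in[c,C]$, and put $I=|\operatorname{Im}G(z,s_1)|$. Solve $\dot z_s=G(z_s,s)$ backwards from $z_{s_1}=z$. Going backwards, the imaginary part increases. It cannot reach $\pi$, because $G$ is real on that line. By (20), $G$ is constant along the curve, so

$$
y_s:=\operatorname{Im}z_s=y+(s_1-s)I<\pi .
$$

In particular $I\le\pi/s_1$, and $\nu_{s_1}$ has density at most $1/s_1$.

Since this density is bounded, a displacement of size $d$ changes the distribution function by $O(d)$. By (5), it therefore suffices to treat $\tilde X$. For the same reason we may take $\nu_0$ to be the empirical measure of $\tilde X(0)$.

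*Step 1: the Green's function.* We claim that, for a large constant $K$ and with the required probability,

$$
|G_N(z,s_1)-G(z,s_1)|\le\frac{C\delta L^2}y\tag{24}
$$

whenever either $y\ge1$, or $y\ge N^{-3}$ and $yI\ge K\delta L^3$.

Let $\Lambda_s=G_N(z_s,s)-G(z_s,s)$ and $A_s=N^{-1}\sum_i|h'(z_s-\tilde X_i)|$. By (19) and (23),

$$
d\Lambda=-\Lambda G_N'\,ds+O(\delta A_s/y_s)\,ds+d\mathcal M,\qquad d\langle\mathcal M,\bar{\mathcal M}\rangle\le C\delta^2A_sy_s^{-2}\,ds,
$$

with $\Lambda_0=0$ and $|G_N'|\le A_s$. If $y<1$, we stop when $|\Lambda_s|$ reaches $I/L$. In both cases (23) gives

$$
A_s\le\bar A_s:=(1+L^{-1})\,I/y_s+C .
$$

Since $\dot y_s=-I$, the error term integrates to at most $C\delta/y_s$, and $\langle\mathcal M,\bar{\mathcal M}\rangle_s\le C\delta^2/y_s^2$. Apply the exponential martingale inequality on each of the $O(L)$ time intervals in which $y_s$ halves. This gives $|\mathcal M_s|\le\delta L/y_s$ throughout, except with probability $Ce^{-cL^2}$.

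Moreover $\exp\int_{s'}^s\bar A\le Cy_{s'}/y_s$ and $\int_0^s\bar A\le CL$, because $y\ge N^{-3}$. Gronwall's inequality yields $|\Lambda_s|\le C\delta L^2/y_s$. When $y<1$ and $K$ is large, this is smaller than $I/L$, so the process is never stopped.

This proves (24) at one point. For $y\ge N^{-3}$, the coefficients of (19) and (20), and the derivatives of $G$ and $G_N$ in $z$, are bounded by a power of $N$. A union bound over a polynomially fine grid makes (24) uniform in $z$ and $s_1$, after doubling $K$.

*Step 2: the counting function.* We use a periodic form of Pleijel's inequality [17]. For real $v$ and $0<y_*\le1$,

$$
\Big|\pi\mathbf 1_{v\ge0}-\int_{y_*}^\pi\operatorname{Re}h(v+iy)\,dy-y_*\operatorname{Re}h(v+iy_*)\Big|\le Cy_*|\operatorname{Im}h(v+iy_*)|.\tag{25}
$$

For $|v|\le y_*$, the left side is bounded and $y_*|\operatorname{Im}h|\ge c$. For $|v|>y_*$, we have $\int_0^\pi\operatorname{Re}h(v+iy)\,dy=\pi\mathbf 1_{v>0}$, since $h$ is the derivative of $\log(e^z-1)$. The left side is then at most $Cy_*^2|h'(v+iy_*)|$. This proves (25).

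For fixed $x$, the function $\tan(y/2)\,|\operatorname{Im}G(x+iy,s_1)|$ increases with $y$. Let $y_*$ be the first point of $[N^{-3},1]$ at which it is at least $K\delta L^3$. Put $y_*=1$ if there is no such point.

Then (24) holds for $y\ge y_*$. Also $y_*|\operatorname{Im}G(x+iy_*,s_1)|\le C\delta L^3$, where for $y_*=N^{-3}$ we use $I\le\pi/s_1$. Integrate (25) against the empirical measure and against $\nu_{s_1}$, and subtract. The two distribution functions differ at $x$ by at most

$$
C\delta L^3+C\delta L^2\int_{y_*}^\pi\frac{dy}y\le C\delta L^3 .\qquad∎
$$

## IV. Density and edges of the flat-to-flat bridge

Now fix $0<t<t_f$, let $a_i=b_i=(i-1)/N$, and let $\rho_0$ be uniform on $[0,1]$. Then $\rho_t$ is the flat-to-flat density of [2]. For $\xi>1/t_f$, define

$$
g(\xi)=\log\frac{e^\xi-1}{e^{\xi-1/t_f}-1},\qquad\lambda_+(t)=\min_{\xi>1/t_f}\big[(t_f-t)\xi+t\,g(\xi)\big].
$$

This is the upper edge computed in [2]. Let $\xi_*$ be the minimiser, and put

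$$
w(t)=t\left(\frac{g''(\xi_*)}{2t_f^2}\right)^{1/3}.
$$

**Theorem 3.** *Consider the flat-to-flat DBB at a fixed time $0<t<t_f$, as $N\to\infty$.*

*(a) For any sequence $\beta=\beta_N>0$, the empirical measure of $\lambda(t)$ converges weakly in probability to $\rho_t$ if and only if $\beta N\to\infty$.*

*(b) For any such sequence, $\lambda_N(t)\to\lambda_+(t)$ in probability if and only if $\beta N/\log N\to\infty$.*

*(c) For fixed $\beta>0$ and $k\ge1$, the vector*

$$
\Big(\frac{N^{2/3}}{w(t)}\big(\lambda_{N+1-i}(t)-\lambda_+(t)\big)\Big)_{1\le i\le k}
$$

*converges in law to the top $k$ points of the $\mathrm{Airy}_\beta$ point process. In particular, its first coordinate converges to the Tracy–Widom law of index $\beta$.*

The reflection $x\mapsto(N-1)/N-x$ gives the same statements at the lower edge $1-\lambda_+(t)$.

We use three facts about the solution of (1) started at the origin. At time $\sigma$ it is the Gaussian $\beta$-ensemble, with density proportional to $\Delta(x)^\beta e^{-|x|^2/4\varepsilon\sigma}$.

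* **(G1)** For any number of particles, this is the law of the spectrum of a symmetric tridiagonal matrix whose diagonal entries are independent centred Gaussians of variance $2\varepsilon\sigma$ [18].
* **(G2)** For fixed $\beta>0$, its top $k$ points, centred at $2\sqrt\sigma$ and divided by $\sqrt\sigma N^{-2/3}$, converge to those of the $\mathrm{Airy}_\beta$ process [19].
* **(G3)** Fix $\beta,\zeta>0$ and let $N$ be large. The $j$th point lies within $\sqrt\sigma N^{-2/3+\zeta}\min(j,N+1-j)^{-1/3}$ of its semicircle quantile, except with probability $e^{-N^c}$ [20].

### A. The support

The initial Green's function is $G(\xi,0)=t_fg(\xi)$. On $(1/t_f,\infty)$ it is positive, decreasing and strictly convex, and it diverges at the left end. Hence $\xi+st_fg(\xi)$ has a unique nondegenerate minimum $y_+(s)$, attained at $\xi_*$. We have $\lambda_+(t)=(t_f-t)y_+(s)$ and $\dot y_+=t_fg(\xi_*)$.

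For large real $z$, the characteristics give $G(z,s)=t_fg(\xi)$, where $z=\xi+st_fg(\xi)$ and $\xi>\xi_*$. This function continues analytically, with real values, along $(y_+,\infty)$. So $\nu_s$ has no mass there.

Near $y_+$ it is a convergent series in $\sqrt{z-y_+}$ with real coefficients. Since $t_fg'(\xi_*)=-1/s$, the series begins

$$
G(z,s)=\dot y_+-\kappa_s\sqrt{z-y_+}+\cdots,\qquad\kappa_s=\sqrt{\frac2{s^3t_fg''(\xi_*)}} .
$$

Thus $y_+$ is the top of the support, and locally uniformly in $s>0$

$$
\nu_s'(y_+-d)=\frac{\kappa_s}\pi\sqrt d\,\big(1+O(d)\big),\qquad\int h(y_+-y)\,\nu_s(dy)=\dot y_+.\tag{26}
$$

Let $X^\circ$ be the noiseless solution started from $a/t_f$. Its initial moments are at most those of $\nu_0$, and the extra term in its version of (21) is negative. By induction on $k$, its moments stay below those of $\nu_s$. Therefore $e^{kX_N^\circ}\le Ne^{ky_+}$ for every $k$, which means $X_N^\circ\le y_+$. By Lemma 2(b), with probability tending to one,

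$$
\tilde X_N(s)\le y_+(s)+3\sqrt{\varepsilon s\log N}.\tag{27}
$$

### B. The two thresholds

*Proof of (a).* The inequality in the proof of Lemma 2, with $\phi(z)=z$, gives $\mathbb E|\tilde X(s)-X^\circ(s)|^2\le2\varepsilon sN$. The empirical measure of $X^\circ(s)$ converges to $\nu_s$. Together with (6), this proves convergence when $\beta N\to\infty$.

Conversely, suppose that $\varepsilon\ge c$ along a subsequence. We have $0\le u_i\le1$, and Lemma 2(a) holds for every $\beta$. So $X(s)$ lies within $1/t_f+s$ of a Gaussian $\beta$-ensemble, in the maximum norm.

In (G1), the principal submatrix on the odd indices is diagonal. By Cauchy interlacing, a positive fraction of the eigenvalues exceeds any fixed level, with probability tending to one. Since $\nu_s$ has compact support, convergence fails. This argument also shows that $\lambda_N(t)\to\infty$ in probability along the subsequence. ∎

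*Proof of (b).* If $\varepsilon\log N\to0$, the upper bound follows from (27) and (6). The lower bound follows from (a).

Conversely, suppose that $\varepsilon\log N\ge c$ along a subsequence. By the preceding proof we may assume $\varepsilon\to0$. Fix a small $d>0$ and put $n=\lfloor\sqrt N\rfloor$. By (a), the top $n$ particles of $X(s-d)$ exceed $y_+(s-d)-d$ with probability tending to one.

The lower particles and the force $u$ push these $n$ particles upwards. By Lemma 2(a), they dominate $n$ particles that feel only their mutual repulsion and start together from $y_+(s-d)-d$. After time $d$, the latter form a shifted Gaussian $\beta$-ensemble. By (G1), its top point is at least the shift plus the maximum of $n$ independent Gaussians of variance $2\varepsilon d$. So, with probability tending to one,

$$
X_N(s)\ge y_+(s)-Cd+\sqrt{cd}.
$$

For small $d$ the right side exceeds $y_+(s)$ by a fixed amount. ∎

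### C. Tracy–Widom fluctuations

*Proof of (c).* Constants may now depend on $\beta$. The error in (5) is $o(N^{-2/3})$, so it suffices to study $\tilde X$ at the time $s_0$ corresponding to $t$. Following the strategy of [10], we couple it for a short time to a Gaussian ensemble. Set

$$
\tau=N^{-1/7},\qquad n=\lfloor N^{1/200}\rfloor,\qquad M=n^9,\qquad\omega=n^{1/20},\qquad\sigma(s)=\kappa_{s_0}^{-4/3}+s-s_0 .
$$

On $[s_0-\tau,s_0]$, let $Z$ solve (1) with the same noise as $\tilde X$. Start it from an independent Gaussian $\beta$-ensemble of parameter $\sigma(s_0-\tau)$. Then $Z(s)$ is such an ensemble with parameter $\sigma(s)$.

The semicircle law satisfies (26), with $h(v)$, $y_+$ and $\kappa_s$ replaced by $1/v$, $2\sqrt\sigma$ and $\sigma^{-3/4}$. So on this time interval both edge coefficients equal $\kappa_{s_0}+O(\tau)$.

Label the particles from the top and rescale:

$$
x_j=N^{2/3}\big(\tilde X_{N+1-j}-y_+(s)\big),\qquad z_j=N^{2/3}\big(Z_{N+1-j}-2\sqrt{\sigma(s)}\big).
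$$

With probability tending to one, the following statements hold.

* Both counting functions are within $\omega$ of their deterministic values, on the whole interval.
* $z_1\le\omega$ on the whole interval.
* $x_1\le N^{1/6}\log N$ at the initial time.

For $\tilde X$ these are Theorem 2 and (27). For $Z$, use (G3) on a time grid of mesh $N^{-10}$, and (12) between grid points. We work on this event.

Put $c_0=2\kappa_{s_0}/3\pi$. By (26), for $n\le j\le M+1$,

$$
x_j,\ z_j=-(j/c_0)^{2/3}+O\big(\omega n^{-1/3}+\tau M^{2/3}\big).
$$

Hence $v_j=x_j-z_j$ satisfies

$$
|v_j|\le\vartheta:=n^{-1/4}\qquad(n\le j\le M).\tag{28}
$$

*The force of the distant particles.* The function $h(v)-1/v$ is bounded. So for $i\le M$ the drift of $x_i$ is

$$
N^{1/3}\Big[\sum_{j\le M,\,j\ne i}\frac1{x_i-x_j}+\Phi(x_i)+O(MN^{-2/3})\Big],
$$

where

$$
\Phi(x)=N^{1/3}\Big[\frac1N\sum_{j>M}h\big(N^{-2/3}(x-x_j)\big)-\dot y_+\Big].
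$$

The function $\Phi$ decreases for $x>x_{M+1}$. We evaluate it for $|x|\le Cn^{2/3}$ in three steps.

1. Replace the sum by an integral against $\nu_s$ with its top mass $M/N$ removed. Both measures lie at rescaled distance at least $cM^{2/3}$ from $x$, and their counting functions differ by at most $\omega$. Integration by parts bounds the error by $C\omega M^{-2/3}$.
2. Replace $x$ by $0$. Since $|h'(v)|\le v^{-2}$ and $\nu_s'(y_+-d)\le C\sqrt d$, the error is at most $C|x|M^{-1/3}$.
3. By (26), the integral against the whole of $\nu_s$ cancels $\dot y_+$. The removed mass leaves the term $-3c_0^{2/3}M^{1/3}(1+O(\tau))$.

Therefore

$$
\Phi(x)=-3c_0^{2/3}M^{1/3}+O(n^{-7/3})\qquad(|x|\le Cn^{2/3}).\tag{29}
$$

The corresponding function $\Phi^Z$ for $Z$ satisfies the same formula.

*Contraction.* The noises cancel in $v$, so $v$ is absolutely continuous. Suppose that $\max_{j\le M}v_j\ge2\vartheta$, and let $i$ attain the maximum. By (28), $i<n$, so $|z_i|\le Cn^{2/3}$.

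For every $j\le M$ with $j\ne i$,

$$
\frac1{x_i-x_j}-\frac1{z_i-z_j}\le0 .
$$

For $j=n$ we have $0<z_i-z_n\le Cn^{2/3}$ and $x_i-x_n\ge z_i-z_n+\vartheta$. This term is therefore at most $-c\vartheta n^{-4/3}=-cn^{-19/12}$. Finally, by monotonicity and (29),

$$
\Phi(x_i)\le\Phi(z_i)\le\Phi^Z(z_i)+Cn^{-7/3}.
$$

So for large $N$ the maximum decreases at speed at least $N^{1/3}n^{-2}$ as long as it is at least $2\vartheta$. Reversing the inequalities shows that the minimum increases at this speed as long as it is at most $-2\vartheta$.

Initially $\max_{j\le M}|v_j|\le2N^{1/6}\log N$, which is $o(\tau N^{1/3}n^{-2})$. Hence

$$
\max_{j\le M}|x_j(s_0)-z_j(s_0)|\le2\vartheta\to0 .
$$

Statement (c) follows from (G2), because $(t_f-t)\sqrt{\sigma(s_0)}=(t_f-t)\kappa_{s_0}^{-2/3}=w(t)$. ∎

## V. Relation to other models

The process $X$ in (10) is a multivariate Bessel process with drift [21]. For flat $b$, the process $\tilde X$ is a radial Heckman–Opdam process of type A [22], up to normalisation and the motion of its centre of mass. These two processes are known to coincide at $\beta=2$. Theorem 1 shows that this coincidence survives for other $\beta$, with error $C(1+s)\delta\log^2N$.

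A simple case is $a=0$. Then $Y$ is an unconditioned Dyson Brownian motion started from $b$. By scaling, $X(s)=sY(1/s)$ has the law at time $s$ of Dyson Brownian motion started from $sb$. So for $\beta N\ge2$ and each $s$, the process $\tilde X$ started from the origin can be coupled at time $s$ to Dyson Brownian motion started from the flat configuration $sb$, with the same error and with probability at least $1-CN^{-D}$.

## VI. Summary and outlook

For bounded endpoints and final gaps of order $1/N$, the force that generates non-intersecting Brownian bridges also generates Dyson bridges of general index, with an error that vanishes whenever $\beta N\to\infty$. For flat final data, this gave a proof of the Burgers description of [2] with a polylogarithmic counting error at every fixed $\beta$. In the flat-to-flat geometry it gave Tracy–Widom fluctuations, and the exact ranges of $\beta_N$ in which the density and the edges are valid.

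We have not shown that the powers of $\log N$ are optimal. The bound (5) is also slightly too large to transfer local statistics in the bulk. It would be interesting to treat final densities that vanish at an edge or in a gap, where condition (2) fails.

## Appendix: Proof of Lemma 1

By continuity we may assume that the coordinates $x_k$, $k\ne i,j$, are distinct. Keep them fixed and write $(z,w)=(x_i,x_j)$. The frequencies $\tau_l=Nb_l$ have gaps in $[1/R,R]$.

We use Descartes' rule: a nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes.

The real sums $\sum_lc_le^{\tau_lz}$ that vanish at the $N-2$ points $x_k$ form a two-dimensional space $\mathcal V$. Choose a basis $\hat f_1,\hat f_2$ in which $\hat f_2$ has $c_N=0$. Let $f_1,f_2$ be their quotients by $\prod_k(z-x_k)$. By Descartes' rule, $f_2$ has no real zero.

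As a function of $(z,w)$, the determinant $\mathcal D$ is an antisymmetric element of $\mathcal V\otimes\mathcal V$. With $\psi=f_1/f_2$, this gives

$$
e^{NF^0}\propto f_2(z)f_2(w)\,\frac{\psi(z)-\psi(w)}{z-w}.
$$

The left side is positive for real arguments, so we may assume $\psi'>0$ on $\mathbb R$. Differentiating,

$$
N\partial_jV_i=k(z,w):=\frac{\psi'(z)\psi'(w)}{(\psi(z)-\psi(w))^2}>0,\qquad N\partial_i\partial_jF^0=k(z,w)-\frac1{(z-w)^2}.\tag{A1}
$$

This proves the first assertion of the lemma. Below, $k_\gamma=\gamma^2/(4\sinh^2(\gamma(z-w)/2))$ denotes the kernel $k$ formed from $e^{\gamma z}$ in place of $\psi$.

**Step 1: decay on the real line.** We claim that $k<k_\gamma\le(z-w)^{-2}$, where $\gamma=1/2R$.

Suppose that $k=k_\gamma$ at some pair $z<w$. Then some real Möbius transform of $\psi$ agrees with $e^{\gamma x}$ to first order at both points. So a nonzero function $p(x)+e^{\gamma x}\tilde p(x)$, with $p,\tilde p\in\mathcal V$ and $p\ne0$, has at least $N+2$ real zeros.

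Its frequencies interlace: $\tau_1<\tau_1+\gamma<\tau_2<\cdots<\tau_N+\gamma$. Give arbitrary signs to any vanishing coefficients of $p$. The coefficients of $p$ have at least $N-2$ sign changes, so at most one adjacent pair fails to alternate. After inserting the coefficients of $\tilde p$, there are at most $(N-2)+2+1=N+1$ sign changes. This contradicts Descartes' rule.

So $k-k_\gamma$ has a constant sign on $\{z<w\}$. As $w\to\infty$, $k$ decays like $e^{-(\tau_N-\tau_{N-1})w}$, which is faster than $k_\gamma$. The sign is therefore negative.

**Step 2: no zeros at conjugate points.** We claim that $\mathcal D\ne0$ when $z=x+iy$, $w=\bar z$ and $0<y<\pi/R$.

Otherwise the rows of the determinant are linearly dependent. Then a nonzero real function

$$
U(\tau)=A\cos y\tau+A'\sin y\tau+\sum_kA_ke^{(x_k-x)\tau}
$$

vanishes at $\tau_1,\dots,\tau_N$. The function $P=U''+y^2U$ is an exponential sum with at most $N-2$ terms. It is not identically zero, since a nonzero sinusoid of frequency $y$ cannot have two zeros closer than $\pi/y$. Thus $P$ has at most $N-3$ real zeros.

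The zeros of $U$ cut $[\tau_1,\tau_N]$ into at least $N-1$ intervals, each of length $d\le R<\pi/y$. On such an interval $[\alpha,\alpha+d]$,

$$
\int P\sin\frac{\pi(\tau-\alpha)}d\,d\tau=\Big(y^2-\frac{\pi^2}{d^2}\Big)\int U\sin\frac{\pi(\tau-\alpha)}d\,d\tau .
$$

So each interval contains a point at which $P$ and $U$ have opposite signs.

Between the points chosen in two adjacent intervals, $P$ must vanish. This is clear if $U$ changes sign at their common endpoint. If it does not, that zero of $U$ has even order, and $P$ has the sign of $U$ next to it. Hence $P$ has at least $N-2$ real zeros, a contradiction.

**Step 3: derivative bounds.** By Step 2, $\psi$ is holomorphic and non-real in $0<\operatorname{Im}z<\pi/R$. Since $\psi'>0$ on $\mathbb R$, its imaginary part there is positive.

Thus $\Psi(\zeta)=\psi(R^{-1}\log\zeta)$ is holomorphic off $(-\infty,0]$, real on $(0,\infty)$, and preserves the upper half-plane. Its Nevanlinna representation gives

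$$
\frac{\Psi(\zeta)-\Psi(\zeta')}{\zeta-\zeta'}=\alpha_0+\int_{[0,\infty)}\frac{m(dr)}{(\zeta+r)(\zeta'+r)},\qquad\alpha_0\ge0,\quad m\ge0 .
$$

The right side has positive real part when $|\arg\zeta|,|\arg\zeta'|<\pi/4$. Therefore

$$
q(z,w)=\log\frac{\psi(z)-\psi(w)}{e^{Rz}-e^{Rw}}
$$

is holomorphic for $|\operatorname{Im}z|,|\operatorname{Im}w|<\pi/4R$, with $|\operatorname{Im}q|\le\pi/2$. By the Borel–Carathéodory and Cauchy inequalities, its derivatives of orders one to three are bounded by $C$ at real points.

For $|z-w|\le1$, the lemma follows from

$$
N\partial_i\partial_jF^0=\partial_z\partial_w\Big[q+\log\frac{\sinh(R(z-w)/2)}{z-w}\Big].
$$

For $|z-w|\ge1$, we write

$$
\log k=q(z,z)+q(w,w)-2q(z,w)+\log k_R ,
$$

which gives $|\partial_zk|\le Ck$. Step 1 and (A1) complete the proof. ∎
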